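\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}

\newcommand{\la}{\lambda}
\newcommand{\lah}{\hat\lambda}
\newcommand{\Ah}{\widehat A}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bbeh}{\widehat{\boldsymbol\beta}}
\newcommand{\x}{\boldsymbol x}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Second-Order MSE Approximation in the Parametric Transformed Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the second-order approximation, due to Sugasawa and Kubokawa (2015), of the mean squared error (MSE) of the empirical best linear unbiased predictor (EBLUP) under an estimated transformation.
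The proof linearizes the predictor once and squares the result, without differentiating any estimator.
Examples show that the approximation is false under its printed hypotheses.
We prove it, with misprints corrected and with the same remainder $O(m^{-3/2})$, under moment versions of those hypotheses together with a stability condition and a nondegeneracy condition.
The conditions are verified for the dual power transformation with maximum likelihood or restricted maximum likelihood estimation.
\end{abstract}

\section{Introduction}

The model of Fay and Herriot (1979) is the basic area-level model of small area estimation, and the MSE of its EBLUP has been approximated to second order in the number $m$ of areas by Prasad and Rao (1990), Das, Jiang and Rao (2004) and Datta, Rao and Smith (2005).
For a recent review, see Rao and Rao (2026).
Positive data are often transformed before the model is fitted.
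Slud and Maiti (2006) treated the logarithm, and Sugasawa and Kubokawa (2015), hereafter SK, treated transformations with an unknown parameter $\la$.

This paper deals with the main theorem of SK, their Theorem 1, which writes the MSE as a sum of five terms and a remainder $O(m^{-3/2})$.
We refer throughout to the arXiv version, and we do not discuss their subsequent bootstrap estimator of the MSE.
SK split the MSE into four parts and quote two of them from the untransformed theory.
For the other two, they differentiate with respect to $\la$ the regression estimator, the implicitly defined variance estimators, the profile score and the predictor.
We avoid these derivatives by expanding each estimator at a trial value $t$, with an error controlled by the single quantity $|t-\la|+m^{-1/2}$, and then putting $t=\lah$.
All four second-order terms come from one square, so the untransformed formula is proved along the way.
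Beyond calculus, we use only the Marcinkiewicz-Zygmund inequality and Stein's identity.

The theorem cannot be proved exactly as printed.
Two of its terms are misprinted.
Its hypotheses also allow $\lah$ to be inconsistent, and they control the variance estimator only in probability, whereas the conclusion concerns expectations.
We keep the general transformation, an abstract class of variance estimators, the design conditions and the order of the remainder.
We replace conditions (A.3)--(A.6) of SK by (B.1)--(B.5) below, restrict $\lah$ to a compact interval, and specify which root is meant when there are several.
We do not claim that these conditions are the weakest possible.

Several ingredients are due to others.
Linearizing an empirical predictor goes back to Kackar and Harville (1984).
The closest later work is Sugasawa and Kubokawa (2017), who treat all parameters jointly for the dual power transformation and maximum likelihood.
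They predict on the original scale, obtain a remainder $o(m^{-1})$, and rely on SK for the asymptotic normality of the estimators.
Moment bounds for a local root were used by Das {\it et al.}\ (2004), and deletion of the target area by Jiang and Lahiri (2001).
The sign-change argument for $\lah$ is that of Cram\'er (1946), and a common estimating equation for the variance estimators appears in Kubokawa {\it et al.}\ (2021).

In Section \ref{sec:model}, we describe the model.
In Section \ref{sec:est}, we expand the estimators, and in Section \ref{sec:mse}, we derive the theorem.
Section \ref{sec:ex} contains the counterexamples.
The lemmas and the proposition are proved in the Appendix.

\section{The Transformed Fay-Herriot Model}\label{sec:model}

Positive observations $y_1,\ldots,y_m$ follow the model
$$
h(y_j,\la)=\x_j'\bbe+v_j+\varepsilon_j,\qquad v_j\sim{\cal N}(0,A),\quad \varepsilon_j\sim{\cal N}(0,D_j),
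$$
with all $v_j$ and $\varepsilon_j$ independent.
The vectors $\x_j\in\mathbb R^p$ and the variances $D_j$ are known.
The unknown parameters are $\bbe$, $A>0$ and $\la$, which is an interior point of a compact interval $\Lambda$.
We write $t$ for a generic point of $\Lambda$ and put $s=t-\la$.
Subscripts $y$ and $\la$ denote partial derivatives in the first and second arguments.
Let
$$
u_j=v_j+\varepsilon_j,\qquad V_j=A+D_j,\qquad \psi_j=h_\la(y_j,\la),\qquad \ell=h_{y\la}/h_y,
$$
and let $\av{a_j}=m^{-1}\sum_{j=1}^ma_j$ denote an average over areas.

\begin{as}\label{as:1}
The transformation satisfies the following conditions.
\begin{itemize}
\item[(A.1)] For each $t$, $h(\cdot,t)$ is a monotone map of $(0,\infty)$ onto $\mathbb R$.
\item[(A.2)] The derivatives $h_y$, $h_\la$, $h_{\la\la}$, $h_{y\la}$, $h_{y\la\la}$ are continuous, and $h_y\ne0$.
\item[(B.1)] For every $q\geq1$, $\sup_jE[N_j^q]<\infty$, where
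$$
N_j=1+|u_j|+\sup_{t\in\Lambda}\bigl(|h_\la|+|h_{\la\la}|+|\ell|+|\ell_\la|\bigr)(y_j,t).
$$
\end{itemize}
\end{as}

Conditions labeled (A) are those of SK, whose likelihood presupposes $h_y\neq0$.
Condition (B.1) replaces their (A.3), which bounds the expectations of $h^2h_\la^2$, $h_\la^2$, $|h_{\la\la}|$ and $|\ell_\la|$ at the true $\la$ only.

All statements below are for sufficiently large $m$.
The letter $C$ denotes a constant, and $K$ denotes a random variable with $K\geq1$ and $\sup_mE[K^q]<\infty$ for every $q$.
Both may change from line to line, but neither depends on $t$ or $j$.
We write $X=O_*(m^{-k/2})$ if $|X|\le Km^{-k/2}$.
We write $X(t)=O(\delta^k)$ if, for some $C$ and $K$,
$$
|X(t)|\le C\delta^k\quad\text{for all }t\in\Lambda,\qquad \delta=|s|+Km^{-1/2}.
$$
Orders multiply in the usual way.
Because $\Lambda$ is bounded, a term $O(\delta^{k+1})$ is also $O(\delta^k)$ for $k\ge1$.
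The bounds hold for all $t$ at once, so a random $t$ may be substituted.

\section{Expansions of the Estimators of Parameters}\label{sec:est}

\subsection{Estimators of $\bbe$ and $A$ for a given transformation}

Let $\Ah(t)\ge0$ be the estimator of $A$ used at the trial value $t$.
With $\widehat V_j=\Ah(t)+D_j$, the generalized least squares (GLS) estimator is
$$
\bbeh(t)=\av{\x_j\x_j'/\widehat V_j}^{-1}\av{\x_jh(y_j,t)/\widehat V_j}.
$$
The index $i$ of the area to be predicted is fixed.

\begin{as}\label{as:2}
The estimator of $A$ satisfies the following conditions.
\begin{itemize}
\item[(B.2)] $\Ah(\la)-A=O_*(m^{-1/2})$.
\item[(B.3)] $\Ah(t)-\Ah(\la)=rs+O(\delta^2)$ for a bounded nonrandom sequence $r=r_m$.
\item[(B.4)] $E[\Ah(\la)]-A=O(m^{-1})$ and $\Ah(\la)-E[\Ah(\la)\mid y_j,\,j\ne i]=O_*(m^{-1})$.
\end{itemize}
\end{as}

SK assume instead that (A.4) $\Ah(\la)-A=O_p(m^{-1/2})$, that (A.5) $\partial\Ah(\la)/\partial\la=O_p(1)$, and that (A.6) this derivative differs from its mean by $O_p(m^{-1/2})$.
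Thus (B.2) is the moment form of (A.4).
If (A.6) holds uniformly in $t$ with $O_*$ in place of $O_p$, and the mean is bounded and Lipschitz in $t$ uniformly in $m$, then integration gives (B.3) with $r=E[\partial\Ah(\la)/\partial\la]$.
Changing $r$ by $O(m^{-1/2})$ preserves (B.3), so $r$ is the leading term that SK call $r(A)$.
The stability condition (B.4) is additional, and Section \ref{sec:ex} shows that neither half of it can be dropped.

\begin{as}\label{as:3}
The design satisfies the following conditions.
\begin{itemize}
\item[(A.7)] $\av{\x_j\x_j'}$ has a positive definite limit.
\item[(A.8)] The $D_j$ lie in a fixed compact subset of $(0,\infty)$.
\end{itemize}
\end{as}

Define
$$
\bW=\av{\x_j\x_j'/V_j},\qquad \bU=\bW^{-1}\av{\x_ju_j/V_j},\qquad \bb=\bW^{-1}\av{\x_jE[\psi_j]/V_j}.
$$
Then $\bU\sim{\cal N}_p({\bf 0},m^{-1}\bW^{-1})$, and $\bW^{-1}$ and $\bb$ are bounded.

\begin{lem}\label{lem:1}
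Under Assumptions \ref{as:1} and \ref{as:3} and conditions {\rm(B.2)} and {\rm(B.3)},
$$
\bbeh(t)-\bbe=\bU+s\bb+O(\delta^2).
$$
\end{lem}

The four estimators of $A$ considered by SK solve an equation in $a$ of the form
\begin{equation}\label{eqA}
\sum_{j=1}^m(a+D_j)^{-k}\bigl\{e_j^2-(1-\gamma_j)(a+D_j)\bigr\}=0,
\end{equation}
where the $e_j$ are the residuals from regressing $h(y_j,t)$ on $\x_j$, and where $\gamma_j\ge0$ and $\sum_j\gamma_j\le p$.
The Prasad-Rao (PR) estimator has $k=0$, with ordinary least squares residuals and leverages $\gamma_j$.
The other three use the GLS residuals for the weights $(a+D_j)^{-1}$.
The Fay-Herriot (FH) estimator has $k=1$ and $\gamma_j=p/m$, the maximum likelihood (ML) estimator has $k=2$ and $\gamma_j=0$, and the restricted maximum likelihood (REML) estimator has $k=2$ with the GLS leverages as $\gamma_j$.
We let $\Ah(t)$ be any nonnegative root, and zero if there is none.
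Choices among roots are always understood to be measurable.

\begin{lem}\label{lem:2}
Under Assumptions \ref{as:1} and \ref{as:3}, each of these four estimators satisfies Assumption \ref{as:2} with
$$
r=2\av{V_j^{-k}E[u_j\psi_j]}/\av{V_j^{-k}}.
$$
\end{lem}

For FH, ML and REML, the factor 2 appears in Appendix A.3 of SK but is missing from their Section 4.2.

\subsection{Estimator of the transformation parameter}

SK estimate $\la$ by solving the score equation
\begin{equation}\label{lam}
\phi(t)\equiv\bigl\langle\ell(y_j,t)-\{h(y_j,t)-\x_j'\bbeh(t)\}h_\la(y_j,t)/\widehat V_j\bigr\rangle=0.
\end{equation}
We have not required $\Ah(t)$ to be continuous, so we call $t$ a solution if $\phi$ takes a value $\geq0$ and a value $\le0$ in every neighborhood of $t$.
For continuous $\Ah(t)$, as in SK, this means exactly that $\phi(t)=0$.

The score of area $j$ for known $A$ and $\bbe$ is
$$
f_j(t)=\ell(y_j,t)-\{h(y_j,t)-\x_j'\bbe\}h_\la(y_j,t)/V_j.
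$$
With a dot denoting the derivative of a function of one variable, put
$$
J=-\av{E[\dot f_j(\la)]}-\bb'\bW\bb-r\av{E[u_j\psi_j]/V_j^2}.
$$

\begin{as}\label{as:4}
The score equation is nondegenerate:
\begin{itemize}
\item[(B.5)] $\liminf_{m\to\infty}|J|>0$.
\end{itemize}
\end{as}

The number $-J$ is the leading term of the slope of $\phi$ at $\la$.
SK use (B.5) tacitly when they divide by this slope in the proof of their Lemma 3.

\begin{lem}\label{lem:3}
Under the hypotheses of Lemma \ref{lem:1} and Assumption \ref{as:4}, there is a constant $d>0$ with the following property.
Let $\lah$ take values in $\Lambda$, and let it be a solution of $(\ref{lam})$ in $(\la-d,\la+d)$ whenever such a solution exists.
Then $\lah-\la=O_*(m^{-1/2})$.
\end{lem}

If (\ref{lam}) has only one solution in $\Lambda$, as SK presuppose, that solution meets the requirement automatically.
If there are several, the requirement is the customary restriction to a local root.

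The next result shows that the amended conditions cover the principal example of SK, the dual power transformation $h(y,t)=(y^t-y^{-t})/(2t)$ of Yang (2006), with $h(y,0)=\log y$.

\begin{prp}\label{prp:1}
Let $\Lambda\subset[0,\infty)$, let Assumption \ref{as:3} hold, and let the means $\x_j'\bbe$ be bounded.
Then the dual power transformation satisfies Assumption \ref{as:1}.
It satisfies Assumption \ref{as:4} for ML and REML, and also for PR and FH when the $D_j$ are equal.
\end{prp}

For PR and FH with unequal $D_j$, (B.5) remains a condition to be checked.

\section{EBLUP and Approximation of Its Prediction Error}\label{sec:mse}

\subsection{EBLUP}

Let $B=D_i/V_i$ and $\widehat B=D_i/\{\Ah(\lah)+D_i\}$.
The best predictor of $\eta_i=\x_i'\bbe+v_i$ and the EBLUP are
$$
\hat\eta_i^B=B\x_i'\bbe+(1-B)h(y_i,\la),\qquad
\hat\eta_i^{EB}=\widehat B\x_i'\bbeh(\lah)+(1-\widehat B)h(y_i,\lah).
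$$
Their difference $\Delta=\hat\eta_i^{EB}-\hat\eta_i^B$ is exactly
\begin{equation}\label{diff}
\Delta=(1-\widehat B)\{h(y_i,\lah)-h(y_i,\la)\}+\widehat B\x_i'\{\bbeh(\lah)-\bbe\}+(B-\widehat B)u_i.
\end{equation}
Given the data, $\eta_i$ has mean $\hat\eta_i^B$ and variance $AD_i/V_i$.
Therefore
\begin{equation}\label{g1}
{\rm MSE}_i\equiv E[(\hat\eta_i^{EB}-\eta_i)^2]=g_{1i}+E[\Delta^2],\qquad g_{1i}=AD_i/V_i.
\end{equation}

\subsection{Second-order approximation of the MSE}

We work under Assumptions \ref{as:1}--\ref{as:4}.
From $X^2-Y^2=(X-Y)(X+Y)$, we have the rule
\begin{equation}\label{sq}
E[X^2]=E[Y^2]+O(m^{-3/2})\quad\text{if } X=O_*(m^{-1/2}),\ X-Y=O_*(m^{-1}).
\end{equation}

At $t=\lah$, Lemma \ref{lem:3} gives $\delta=O_*(m^{-1/2})$.
Hence Taylor's formula, Lemma \ref{lem:1} and (B.1)--(B.3) yield
\begin{align*}
h(y_i,\lah)-h(y_i,\la)&=\psi_i(\lah-\la)+O_*(m^{-1}),\\
\bbeh(\lah)-\bbe&=\bbeh(\la)-\bbe+\bb(\lah-\la)+O_*(m^{-1}),\\
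B-\widehat B&=D_iV_i^{-2}\{\Ah(\la)-A+r(\lah-\la)\}+O_*(m^{-1}).
\end{align*}
All three quantities are $O_*(m^{-1/2})$.
Substituting them into (\ref{diff}), we get
$$
\Delta=R_{1i}(\lah-\la)+L+O_*(m^{-1}),\qquad L=\bR_{2i}'\{\bbeh(\la)-\bbe\}+R_{3i}\{\Ah(\la)-A\},
$$
where the coefficients are those of SK:
$$
R_{1i}=\frac{A}{V_i}\psi_i+\bR_{2i}'\bb+R_{3i}r,\qquad \bR_{2i}=\frac{D_i}{V_i}\x_i,\qquad R_{3i}=\frac{D_i}{V_i^2}u_i.
$$
By (\ref{sq}), $E[\Delta^2]=g_{4i}+g_{5i}+E[L^2]+O(m^{-3/2})$, where
\begin{equation}\label{g45}
g_{4i}=E[(\lah-\la)^2R_{1i}^2],\qquad g_{5i}=2E[(\lah-\la)R_{1i}L].
\end{equation}

To evaluate $E[L^2]$, we delete area $i$.
Let $\bU_{-i}$ be $\bU$ without its $i$th summand, and let $T=E[\Ah(\la)\mid y_j,\,j\ne i]-E[\Ah(\la)]$.
By Lemma \ref{lem:1} and (B.4),
$$
L=\bR_{2i}'\bU_{-i}+R_{3i}T+O_*(m^{-1}).
$$
The variable $R_{3i}$ has mean zero and variance $D_i^2/V_i^3$, and it is independent of $(\bU_{-i},T)$.
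The cross term therefore vanishes, and (\ref{sq}) gives
$$
E[L^2]=E[(\bR_{2i}'\bU_{-i})^2]+D_i^2V_i^{-3}E[T^2]+O(m^{-3/2}).
$$
By (\ref{sq}) again, we may replace $\bU_{-i}$ by $\bU$ and $T$ by $\Ah(\la)-E[\Ah(\la)]$.
The two terms then become
\begin{equation}\label{g23}
g_{2i}=\frac{D_i^2}{V_i^2}\,\x_i'\Bigl(\sum_{j=1}^m\frac{\x_j\x_j'}{V_j}\Bigr)^{-1}\x_i,\qquad
g_{3i}=\frac{D_i^2}{V_i^3}\,{\rm Var}\{\Ah(\la)\}.
\end{equation}
Together with (\ref{g1}), this proves the theorem.

\begin{thm}\label{thm:1}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and let $\lah$ be as in Lemma \ref{lem:3}.
Then
$$
{\rm MSE}_i=g_{1i}+g_{2i}+g_{3i}+g_{4i}+g_{5i}+O(m^{-3/2}),
$$
with the five terms given by $(\ref{g1})$, $(\ref{g45})$ and $(\ref{g23})$.
\end{thm}

The terms $g_{1i}$, $g_{4i}$ and $g_{5i}$ are defined as in SK.
The terms (\ref{g23}) are the classical ones that SK mean to quote; their coefficients are misprinted there as $D_i/V_i^2$ and $D_i/(2V_i^2)$.
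Only Lemmas \ref{lem:1} and \ref{lem:3} enter the proof, while Lemma \ref{lem:2} and Proposition \ref{prp:1} serve to check the hypotheses.

\section{Counterexamples under the Original Conditions}\label{sec:ex}

We now show that (A.1)--(A.8) do not imply the approximation, even after the misprints are corrected.
Take $h(y,t)=\log y-\sinh t$, $p=1$, $D_j=1$ and true values $\la=\beta=0$, and write $V=A+1$.
Conditions (A.1)--(A.3) and (B.1) hold, since $h_\la$ and $h_{\la\la}$ do not involve $y$ and $\ell=0$.

Whatever $\Ah$ is, (\ref{lam}) says that $\sinh t$ equals the intercept in the least squares regression of $\log y_j=u_j$ on $(1,x_j)$.
Its real solution is thus unique.
We take $\lah$ to be the point of $\Lambda=[-1,1]$ nearest to it.
Let $S^2$ be the residual mean square of that regression, and put $\Ah_0=\max(S^2-1,0)$.
We have $S^2=\av{u_j^2}+O_*(m^{-1})$, and the truncation contributes at most $(S^2-V)^2/A$.
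Since $\Ah_0$ does not depend on $t$, it satisfies (A.4)--(A.6) and Assumption \ref{as:2} with $r=0$.

\subsection{A degenerate score equation}

Let $x_1=0$, $x_j=1$ for $j\ge2$, $\Ah=\Ah_0$ and $i=2$.
Then (A.1)--(A.8) and (B.1)--(B.4) hold, but $J=1/(mV)$.
The intercept is $u_1$, so $\lah$ has a nondegenerate distribution that does not depend on $m$.
Formula (\ref{diff}) gives $\Delta=-\sinh\lah+O_*(m^{-1/2})$.
Also $R_{1i}=-1$, so that $g_{4i}=E[\lah^2]$, while $g_{2i}$, $g_{3i}$ and $g_{5i}$ tend to zero.
Hence
$$
{\rm MSE}_i-(g_{1i}+\cdots+g_{5i})\longrightarrow E[\sinh^2\lah-\lah^2]>0.
$$
The same calculation applies if $\lah$ is the unrestricted solution.

\subsection{Irregular estimators of $A$}

Let $x_j=(-1)^j$.
Now $J\to1/V$, and Theorem \ref{thm:1} applies to $\Ah_0$.
The following three modifications of $\Ah_0$ preserve (A.4)--(A.6) and leave $\lah$ and $\bbeh$ unchanged.

The estimator $\Ah_0+m^{-1/2}$ violates only the first half of (B.4), and $\Ah_0+m^{-1/2}\log y_i$ violates only the second.
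The calculation of Section \ref{sec:mse} applies with $T+m^{-1/2}$ and $T+m^{-1/2}u_i$, respectively, where $T$ is formed from $\Ah_0$.
It shows that the MSE exceeds the five terms by $1/(mV^3)$ and $2/(mV^2)$, up to $O(m^{-3/2})$.

Finally, add $m$ to $\Ah_0$ on the event $\{y_1=\max_jy_j\}$, which has probability $1/m$.
Then $g_{3i}$ is of exact order $m$, and the other four terms are bounded ($g_{5i}$ by the Cauchy-Schwarz inequality).
The MSE is nevertheless bounded, because $0\le\widehat B\le1$.

\bigskip
\centerline{\bf\large Appendix}

\medskip\noindent
{\bf A.1 \ Bounds for averages}\ \ \
Let $\|\cdot\|_q$ be the $L^q$ norm.
For independent centered $\xi_j$ and $q\ge2$, the inequality of Marcinkiewicz and Zygmund (1937), followed by Minkowski's inequality, gives $\|\sum_j\xi_j\|_q\le C_q(\sum_j\|\xi_j\|_q^2)^{1/2}$.
Since $\av{|\x_j|^2}$ is bounded by (A.7), we obtain three facts.

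\begin{itemize}
\item[(F1)] If $\xi_j$ is a function of $y_j$ and $\|\xi_j\|_q\le C_q(1+|\x_j|)$ for all $q$, then $\av{\xi_j-E\xi_j}=O_*(m^{-1/2})$.

\item[(F2)] Let $\xi_j(\tau)$ be continuously differentiable on an interval, and let $\xi_j(\tau)$ and $(1+\tau^2)\dot\xi_j(\tau)$ satisfy the hypothesis of (F1) uniformly in $\tau$.
Then $\sup_\tau|\av{\xi_j(\tau)-E\xi_j(\tau)}|=O_*(m^{-1/2})$.
Indeed, the supremum is at most the value at one point plus $\int|\av{\dot\xi_j-E\dot\xi_j}|\,d\tau$, and the integrand has $L^q$ norm at most $C_qm^{-1/2}/(1+\tau^2)$.

\item[(F3)] Put $M_j=N_j+|\x_j|$.
An average of terms bounded by $CM_j^2\delta^k$, $k\ge1$, is $O(\delta^k)$.
Indeed, (F1) for $N_j^2$ gives $\av{M_j^2}\le C+Km^{-1/2}$.
\end{itemize}

We also use Taylor's formula in the form
\begin{equation}\label{th}
h(y_j,t)-\x_j'\bbe=u_j+s\psi_j+O(N_js^2),\qquad h_\la(y_j,t)=\psi_j+O(N_j|s|).
\end{equation}
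Put $\alpha=\Ah(t)-A$.
Since $\widehat V_j\ge D_j$, we have, uniformly in $j$,
\begin{equation}\label{tv}
1/\widehat V_j=1/V_j-\alpha/V_j^2+O(\alpha^2).
\end{equation}
Under (B.2) and (B.3), $\alpha=O(\delta)$.

\medskip\noindent
{\bf A.2 \ Proof of Lemma \ref{lem:1}}\ \ \
Let $\widehat\bW=\av{\x_j\x_j'/\widehat V_j}$.
Assumption \ref{as:3} gives $|\widehat\bW^{-1}|\le C(1+|\alpha|)$ and $|\widehat\bW-\bW|\le C|\alpha|$.
Hence $\widehat\bW^{-1}=\bW^{-1}+O(\delta)$.
By (\ref{th}), (\ref{tv}) and (F3), and then by (F1),
\begin{align*}
\widehat\bW\{\bbeh(t)-\bbe\}
&=\av{\x_ju_j/V_j}-\alpha\av{\x_ju_j/V_j^2}+s\av{\x_j\psi_j/V_j}+O(\delta^2)\\
&=\bW(\bU+s\bb)+O(\delta^2).
\end{align*}
Since $\bU+s\bb=O(\delta)$, multiplying by $\widehat\bW^{-1}$ gives the lemma.
\hfill$\Box$

\medskip\noindent
{\bf A.3 \ Proof of Lemma \ref{lem:2}}\ \ \
Let $w_j(a)$ be proportional to $(a+D_j)^{-k}$, with $\av{w_j(a)}=1$.
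In terms of $\tau=1/(1+a)\in(0,1]$, these weights are proportional to $\{1+(D_j-1)\tau\}^{-k}$.
So by (A.8), the functions $w_j$, $1/w_j$, $(1+a^2)\dot w_j$ and $\ddot w_j$ are bounded uniformly in $j$, $m$ and $a\ge0$.
All orders in this proof are uniform in $a\ge0$.

The regression estimator $\widetilde\bbe$ that defines the $e_j$ uses weights of this kind, with exponent $0$ or $1$.
Hence $\widetilde\bbe-\bbe=O(\delta)$ by (\ref{th}), (F2) and (F3), and
$$
e_j^2=u_j^2+2su_j\psi_j-2u_j\x_j'(\widetilde\bbe-\bbe)+O(M_j^2\delta^2).
$$
Let $G(a)$ be the left side of (\ref{eqA}) divided by $\sum_j(a+D_j)^{-k}$.
By (F2), (F3) and $\sum_j\gamma_j\le p$,
\begin{align*}
G(a)&=A-a+H(a)+O(\delta^2)+O((1+a)/m),\\
H(a)&\equiv\bigl\langle w_j(a)\{u_j^2-V_j+2sE[u_j\psi_j]\}\bigr\rangle=O(\delta).
\end{align*}
At a root, this gives first $\alpha=O(\delta)$ and then $\alpha=H(\Ah(t))+O(\delta^2)$.
If there is no root, then $G(0)<0$, because $G$ is continuous and tends to $-\infty$.
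In that case $|\alpha|=A\le C\delta$.
Thus $\delta$ is bounded away from zero, and the same two relations hold.

Expanding $w_j$ about $A$ and using (F1) and (F3), we get
$$
H(\Ah(t))=H(A)+\alpha\dot H(A)+O(\delta^2)=H(A)+O(\delta^2).
$$
Therefore
$$
\Ah(t)-A=\av{w_j(A)(u_j^2-V_j)}+rs+O(\delta^2),
$$
which gives (B.2) and (B.3).
At $t=\la$, the right side is an average of independent centered terms plus $O_*(m^{-1})$, and area $i$ contributes $O_*(m^{-1})$ to that average.
Since conditional expectation does not increase $L^q$ norms, (B.4) follows.
\hfill$\Box$

\medskip\noindent
{\bf A.4 \ Proof of Lemma \ref{lem:3}}\ \ \
By (\ref{th}), (\ref{tv}), Lemma \ref{lem:1} and (F3), and then by (F1),
\begin{align}
\phi(t)-\av{f_j(t)}
&=\alpha\av{u_j\psi_j/V_j^2}+\{\bbeh(t)-\bbe\}'\av{\x_j\psi_j/V_j}+O(\delta^2)\notag\\
&=s\bigl\{r\av{E[u_j\psi_j]/V_j^2}+\bb'\bW\bb\bigr\}+O(s^2)+O_*(m^{-1/2}).\label{phi}
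\end{align}
Since $|f_j|+|\dot f_j|\le CN_j^2$, (F2) gives $\av{f_j(t)}=\av{Ef_j(t)}+O_*(m^{-1/2})$ uniformly in $t$.

We next evaluate this mean.
The identity of Stein (1981) states that
\begin{equation}\label{stein}
E[\dot g(u_j)-u_jg(u_j)/V_j]=0
\end{equation}
for continuously differentiable $g$ on $\mathbb R$ with $E|\dot g(u_j)|<\infty$.
By (A.1) and (A.2), $\psi_j$ is a function of $u_j\in\mathbb R$ with derivative $\ell(y_j,\la)$, so $E[f_j(\la)]=0$.
Moreover, $\dot f_j(t)$ is a single continuous function of $(t,u_j,\x_j'\bbe,V_j)$, and it is uniformly continuous on the set where $|u_j|+|\x_j'\bbe|\le R$.
The complement of that set contributes at most $C\av{E[N_j^2M_j]}/R\le C/R$ to $\av{E|\dot f_j(t)-\dot f_j(\la)|}$.
As $R$ is arbitrary, this average tends to zero as $s\to0$, uniformly in $m$.
Hence $\av{Ef_j(t)}=s\av{E[\dot f_j(\la)]}+o(s)$ uniformly in $m$.

Combining this with (\ref{phi}) and (B.5), we find a constant $d>0$ such that $[\la-d,\la+d]\subset\Lambda$ and
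$$
|\phi(t)+Js|\le|Js|/2+Km^{-1/2}\qquad\text{for }|s|\le d.
$$
Put $\rho=2Km^{-1/2}/|J|$.
For $\rho<|s|\le d$, $\phi(t)$ is nonzero and has the sign of $-Js$.
If $\rho<d$, bisection therefore yields a solution with $|s|<d$, and every such solution has $|s|\le\rho$.
If $\rho\ge d$, then $|\lah-\la|\le|\Lambda|\le|\Lambda|\rho/d$, where $|\Lambda|$ is the length of $\Lambda$.
In both cases $|\lah-\la|\le C\rho$.
\hfill$\Box$

\medskip\noindent
{\bf A.5 \ Proof of Proposition \ref{prp:1}}\ \ \
With $\zeta=\log y$, we have
$$
h(y,t)=\int_0^\zeta\cosh(t\tau)\,d\tau,\qquad \ell(y,t)=\zeta\tanh(t\zeta).
$$
This gives (A.1) and (A.2), and it bounds each of $|h_\la|$, $|h_{\la\la}|$, $|\ell|$ and $|\ell_\la|$ by $(1+|\zeta|)^3e^{t|\zeta|}$.
Since $\la>0$ and $e^{\la|\zeta|}\le1+2\la|h(y,\la)|$, $N_j$ is bounded by a fixed polynomial in $|u_j|$.
Thus (B.1) holds.

Apply (\ref{stein}) to $u_j\psi_j$, to $u_j^2\psi_j$ and to $h_{\la\la}(y_j,\la)-u_j\psi_j^2/V_j$.
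With $f_j=f_j(\la)$, the results are
$$
E[u_jf_j]=-E[\psi_j],\qquad E[u_j^2f_j]=-2E[u_j\psi_j],\qquad E[f_j^2]=-E[\dot f_j(\la)].
$$
In each of the stated cases, Lemma \ref{lem:2} gives $r\av{V_j^{-2}}=2\av{E[u_j\psi_j]/V_j^2}$.
Expanding the square and using $E[f_j]=0$, we obtain
$$
J=\Bigl\langle E\Bigl[\Bigl\{f_j+\frac{\x_j'\bb}{V_j}u_j+\frac{r}{2V_j^2}(u_j^2-V_j)\Bigr\}^2\Bigr]\Bigr\rangle.
$$
Each expectation is at least the squared $L^2$ distance from $f_j$ to the polynomials in $u_j$ of degree at most two.
Since $h_\la(y,\la)=h(y,\la)\{\zeta\coth(\la\zeta)-1/\la\}$, we have $f_j/u_j^2\to-\infty$ as $u_j\to\infty$, so this distance is positive.
By dominated convergence it is continuous in $(\x_j'\bbe,V_j)$, which stays in a compact subset of $\mathbb R\times(0,\infty)$.
Hence $J$ is bounded below by a positive constant.
\hfill$\Box$

\end{document}
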